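# Width Acts as Sample Size in Deep Feature Selection: Even Signals and Beyond

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to constant factors, how much information about the relevant features a trained neural network can hold. The network has a fully connected first layer of width $q$ and is trained by any rotation-equivariant method, as in the false discovery rate (FDR) procedure of Sawaya (2025). The data are $m$ observations from an $n$-dimensional Gaussian single-index model with no linear component, such as one with an even link. Below the weak recovery threshold, the largest attainable information is of order $\min(m,q)$, whatever the depth and training time. The threshold is sharp. Below it, selecting $s$ features requires width of order $s\log(n/s)$, and a fixed number of input-sensitivity vectors supports only $O(1)$ reliable discoveries.

The proof bounds the posterior second-moment matrix in operator norm up to the information-theoretic threshold. For even links, we show that this matrix is asymptotically the inverse Bethe Hessian. This gives the exact constant in the optimal squared overlap, which is of order $1/n$. Our main restriction is a bounded and smooth likelihood ratio.

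## 1. Introduction

Deep feature selection has two stages. A network is fitted to the data, and the relevant features are then read off the fitted network. Two lines of research have studied the same symmetry of the first stage, with opposite aims.

In *FDR control*, the symmetry is an asset. Sawaya [18] uses the fact that stochastic gradient descent (SGD) with a dense first layer commutes with rotations of the inputs. The null coordinates of the input sensitivity $\xi=\sum_i\nabla_xf(x_i)$ are then spherically symmetric. Asymptotic FDR control follows, provided that the network has picked up enough signal. That paper notes that averaging gradients can cancel an even signal, and it leaves open how power depends on the architecture.

In *learning theory*, the symmetry is a liability. An equivariant learner can need order $n$ observations to predict even a sparse target [17]. Such bounds do not constrain selection, because the second stage inspects individual coordinates and so breaks the symmetry. Indeed, a single equivariant vector can sometimes reveal $s$ features from $O(s\log n)$ observations (Remark 3.1).

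This paper asks how much information the first stage can pass to the second. Our **main contributions** are:

- *Width acts as sample size.* For a signal with no linear component, a network of first-layer width $q$ is worth at most a constant times $q$ raw observations. This holds exactly up to the weak recovery threshold (Theorem 2).
- *The width needed for selection.* Below that threshold, each first-layer neuron supports $O(1/\log(n/s))$ discoveries with a controlled false discovery proportion. An SGD-trained network attains this rate (Theorem 3).
- *A limit on input sensitivity.* In the same regime, no architecture makes the signal assumption of [18] hold (Corollary 4.1).
- *Exact overlap below the threshold.* For even links, we identify the posterior second-moment matrix in operator norm, the optimal overlap, and an estimator attaining it (Theorem 1).

The results concern Gaussian designs and one hidden direction, a special case of the model in [18]. Section 5 describes what they do not cover.

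### 1.1. Related works

#### 1.1.1. Lower bounds from symmetry.

Prediction lower bounds for rotation-equivariant learners go back to Ng [17]; see [1, 21, 10] for later results. We borrow their device of replacing a sparse target by a uniformly rotated one. Our bounds also allow arbitrary non-equivariant processing of the trained network.

Dudeja and Hsu [7] show that overparameterization is needed in tensor problems when memory and the number of passes are limited. We limit neither numerical precision nor running time. Our use of the covariance of the score to bound the information in a compressed statistic is in the spirit of [4].

#### 1.1.2. Weak recovery and covariance bounds.

Weak recovery thresholds for single-index models were studied by Mondelli and Montanari [16] and Barbier et al. [3]; see [14] for spectral methods in multi-index models. The matrix $A$ below uses the preprocessing of [16], and Maillard et al. [15] identified it as the Bethe Hessian. Below the threshold, these works show that the overlap vanishes. For the matrix $\Sigma$ of Section 3, this means $\|\Sigma\|=o(n)$. Even optimal concentration of the overlap between two posterior samples directly gives only $O(\sqrt n)$. We prove $O(1)$ and, for even links, find the limit.

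The closest results concern the Sherrington–Kirkpatrick model. El Alaoui and Gaitonde [8] bound its covariance by multiplying it by the TAP Hessian and estimating a Frobenius norm, and we follow that strategy. Brennecke et al. [5] obtain operator-norm convergence by a graph expansion, where we use a two-sample cavity argument. Further covariance bounds for spin glasses appear in [12, 6]. Overlap moment bounds up to the information-theoretic threshold were proved for the spiked Wigner model in [9]. We are not aware of earlier versions of Theorems 1 and 2.

### 1.2. Notations

We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm. The uniform law on the unit sphere of $\mathbb R^n$ is $\sigma$, and $n\ge3$ throughout. The relative entropy of Bernoulli$(u)$ with respect to Bernoulli$(u')$ is $d(u\|u')$. The constants $c,K>0$ may change between lines. They depend on the link, the noise and fixed parameters such as $\delta$, but never on $m,n,q,s$.

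## 2. Problem formulation

We observe independent pairs
$$x_i\sim N(0,I_n),\qquad y_i=g(\beta^\top x_i,\varepsilon_i),\qquad i=1,\dots,m,$$
where $\|\beta\|=1$ and the i.i.d. noise is independent of the design $X=(x_1,\dots,x_m)^\top$. Responses may lie in any standard Borel space. The relevant set is $S=\operatorname{supp}\beta$, of size $s$. For a selected set $\hat S$, put
$$\mathsf{FDP}=\frac{|\hat S\setminus S|}{|\hat S|\vee1},\qquad \mathsf{Power}=\frac{\mathbb E|\hat S\cap S|}{s}.$$

**Definition 1 (Equivariant summary).** A *summary of width $q$* is a pair $(W,\Theta)$ computed from the data and independent randomness, where $W\in\mathbb R^{n\times q}$ and $\Theta$ lies in any standard Borel space. For every data set and every orthogonal $U$, replacing each $x_i$ by $Ux_i$ must produce an output distributed as $(UW,\Theta)$.

Consider a network $f(x)=F(W_1^\top x)$ with $W_1\in\mathbb R^{n\times q}$, trained by SGD from a left-orthogonally invariant initialization as in [18]. The coupling in the proof of [18, Proposition 1] works for every orthogonal $U$. It shows that $(W_1,\Theta)$ is a summary of width $q$. Here $\Theta$ may contain all deeper layers, the responses, $XX^\top$, and every activation computed during training.

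Each input gradient is $W_1$ times a vector determined by $\Theta$. Signed, absolute and squared gradient scores are therefore all functions of this summary. Moreover, $(\xi,\Theta)$ is a summary of width one, however wide the network is.

**Definition 2 (Capacity).** For $\beta\sim\sigma$, let $\mathsf{Cap}(m,n,q)$ be the supremum of the mutual information $\mathsf I(\beta;W,\Theta)$ over all summaries of width $q$.

The capacity also governs sparse signals. Let $P_\beta$ be the law of the summary given $\beta$, and let $\bar P=\int P_\beta\,\sigma(d\beta)$. The map $W\mapsto UW$ sends $P_\beta$ to $P_{U\beta}$ and preserves $\bar P$. Hence $\mathrm{KL}(P_\beta\|\bar P)$ is constant in $\beta$, and
$$\mathrm{KL}(P_\beta\|\bar P)\le\mathsf{Cap}(m,n,q)\quad\text{for every unit vector }\beta.\tag{1}$$

## 3. Theoretical background

Let $z\sim N(0,1)$ and $y=g(z,\varepsilon)$, and let $\nu$ be the law of $y$.

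**Assumption 1 (Regular channel).** The variables $y$ and $z$ are not independent. Given $z$, the response has a density $\ell(y,z)$ with respect to $\nu$. This density is $C^2$ in $z$ and, for some constant $L$,
$$L^{-1}\le\ell\le L,\qquad|\partial_z\log\ell|\le L,\qquad|\partial_z^2\log\ell|\le L.$$

This covers logistic and softmax classification, and regression with logistic or Student noise, when the link and its first two derivatives are bounded and continuous.

**Assumption 2 (No linear component).** $\mathbb E[z\mid y]=0$ almost surely.

Assumption 2 holds whenever the channel is *even*, meaning that $\ell(y,z)=\ell(y,-z)$. Put
$$v(y)=\mathbb E[z^2\mid y]\in[L^{-1},L],\qquad v_{\max}=\operatorname{ess\,sup}v,\qquad\kappa=\mathbb E(v-1)^2.$$

Take $\beta\sim\sigma$. Let $\langle\cdot\rangle$ average over independent posterior samples $b,b'$, and set
$$\rho=b^\top b',\qquad\Sigma=n\langle bb^\top\rangle.$$
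The best unit-norm estimator satisfies
$$\sup_{\hat b}\mathbb E(\hat b^\top\beta)^2=\frac{\mathbb E\|\Sigma\|}{n}\le\big(\mathbb E\langle\rho^2\rangle\big)^{1/2},\tag{2}$$
while a posterior sample achieves $\mathbb E\langle\rho^2\rangle$. The information-theoretic *weak recovery threshold* is therefore
$$\delta_*=\sup\{\delta\ge0:\ \mathbb E\langle\rho^2\rangle\to0\text{ as }n\to\infty\text{ with }m=\lfloor\delta n\rfloor\}.$$
It is positive under our assumptions (Appendix A.1).

We use the following result of [16, Theorem 4]. If $m/n\to\delta>1/\kappa$, there is a bounded function $\mathcal T$ such that the top eigenvector of $\sum_i\mathcal T(y_i)x_ix_i^\top$ has overlap with $\beta$ bounded away from zero. It is stated for real responses with a density, and our case reduces to that one by writing $\nu$ as an image of the uniform law on $[0,1]$. Consequently,
$$\delta<\delta_*\ \Longrightarrow\ \delta\kappa<1.\tag{3}$$

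Our first result reduces the capacity at every width to the single matrix $\Sigma$.

**Proposition 1.** *Under Assumption 1, for every $\delta>0$ there is $K$ such that, for all $m\le\delta n$ and $q\ge1$,*
$$\mathsf{Cap}(m,n,q)\le Kq\,\big(\mathbb E\|\Sigma\|^2\big)^{1/2}.$$

To describe $\Sigma$, put $h=1/v-1$ and define
$$A=I_n+\frac1n\sum_{i=1}^mh(y_i)x_ix_i^\top,\qquad\lambda_*(\delta)=\sup_{0<t<1/v_{\max}}t\left(1-\delta\,\mathbb E\frac{(v-1)^2}{1-tv}\right).$$
Taking $t$ small shows that $\lambda_*(\delta)>0$ when $\delta\kappa<1$.

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold and $0<\delta<\delta_*$.*

*(i) We have $\mathbb E\|\Sigma\|^2\le K$ for all $m\le\delta n$.*

*(ii) If the channel is even and $m=\lfloor\delta n\rfloor$, then $\|\Sigma-A^{-1}\|\to0$ in probability and*
$$\lim_{n\to\infty}\ n\sup_{\hat b}\mathbb E(\hat b^\top\beta)^2=\frac1{\lambda_*(\delta)}.$$
*A unit eigenvector for the smallest eigenvalue of $A$ attains this limit.*

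By equivariance, the angle between $\xi$ and $\beta$ has the same law for every $\beta$. Thus $1/\lambda_*(\delta)$ also bounds $\limsup n\,\mathbb E\cos^2(\xi,\beta)$ for every architecture and every sparse signal. Combining Proposition 1 with Theorem 1 gives our main result.

**Theorem 2.** *Suppose that Assumptions 1 and 2 hold.*

*(i) If $\delta<\delta_*$, then for all large $n$, all $1\le m\le\delta n$ and all $q\ge1$,*
$$c\min(m,q)\le\mathsf{Cap}(m,n,q)\le K\min(m,q).$$

*(ii) If $\delta>\delta_*$, then $\limsup_{n\to\infty}\mathsf{Cap}(\lfloor\delta n\rfloor,n,1)/n>0$.*

All proofs are in Appendix A.

**Example 3.1 (Binary classification).** Let $y\in\{0,1\}$ and $\mathbb P(y=1\mid z)=(1+\vartheta\cos z)/2$ with $0<\vartheta<1$. Then $\delta_*=1/\kappa=e/\vartheta^2-1$ (Appendix A.1), which is about $2.36$ for $\vartheta=0.9$. With this $\vartheta$ and $m=2.3n$, the input sensitivity of any network holds $O(1)$ nats about $\beta$. With $m=2.4n$, that of a single linear neuron can hold order $n$ nats. Indeed, gradient descent on the loss $-\mathcal T(y)(w^\top x)^2$ is power iteration for the spectral estimator of [16], and $\xi=mw$.

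**Remark 3.1 (Assumption 2 is necessary).** If $\phi(y)=\mathbb E[z\mid y]$ is not zero, consider the width-one summary $\sum_i\phi(y_i)x_i$. Its $j$th coordinate has mean $m\beta_j\mathbb E\phi^2$ and sub-Gaussian fluctuations of order $\sqrt m$. If the nonzero coefficients have equal magnitude, thresholding recovers $S$ once $m\ge Ks\log n$.

**Remark 3.2 (Further indices).** The response may also depend on a fixed, independent block of features $x^\circ$. Treat $(y,x^\circ)$ as the response and move the corresponding rows of $W_1$ into $\Theta$. If the enlarged channel satisfies our assumptions, all results apply to the features in $x$.

## 4. Methodology

We now turn the capacity bound into a limit on selection. The following procedure shows that the limit is attained. Its training stage belongs to the class of [18], which allows any data-independent schedule of dropout masks.

**Algorithm 1.** Take as input a width $q\le m$, the sparsity $s$, the channel $\ell$, and a loss with $\partial_2\mathcal L(y,0)\ne0$, such as binary cross-entropy.

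1. Start from $W_1=0$. The network outputs the sum of its unmasked first-layer units.
2. For $t=1,\dots,q$, take a unit SGD step on observation $t$ with only unit $t$ unmasked. Column $t$ becomes $-\partial_2\mathcal L(y_t,0)x_t$.
3. Recover $x_1,\dots,x_q$ from $W_1$ and the responses.
4. Return the support of a maximizer of $\sum_{t\le q}\ell(y_t,x_t^\top b)$ over unit vectors $b\in\{0,\pm s^{-1/2}\}^n$.

**Theorem 3.** *Suppose that Assumptions 1 and 2 hold, and let $\alpha\in(0,1)$.*

*(i) Let $m\le\delta n$ with $\delta<\delta_*$, and let $s/n<1-\alpha$. Let $\beta$ be a uniformly random permutation of a fixed unit vector with $s$ nonzero entries. Every selection rule based on a summary of width $q$ satisfies*
$$\mathbb E\big[|\hat S|\,\mathbf 1\{\mathsf{FDP}\le\alpha\}\big]\le\frac{Kq}{d(1-\alpha\,\|\,s/n)},$$
*and hence*
$$\mathsf{Power}\le\mathbb P(\mathsf{FDP}>\alpha)+\frac{Kq}{s\,d(1-\alpha\,\|\,s/n)}.$$

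*(ii) If $\beta\in\{0,\pm s^{-1/2}\}^n$ and $m\ge q\ge K\alpha^{-2}s\log(en/s)$, then with probability at least $1-1/n$, Algorithm 1 has $\mathsf{FDP}\le\alpha$ and $|\hat S\cap S|\ge(1-\alpha)s$.*

Since $d(1-\alpha\|s/n)\ge(1-\alpha)\log(n/s)-\log2$, the necessary and sufficient widths both have order $s\log(n/s)$ when $s=o(n)$. If the rule commutes with permutations of the features, part (i) holds for each fixed $\beta$.

**Corollary 4.1.** *Suppose that Assumptions 1 and 2 hold, $m\le\delta n$ with $\delta<\delta_*$, and $1-s/n\to\pi_0\in(\alpha,1)$. If the other hypotheses of [18, Theorem 2] hold, then its signal condition (Assumption 7 there) fails at level $\alpha$, for every architecture and training time.*

*Proof.* The mirror procedure of [18] commutes with permutations and uses two sensitivity vectors, so it has width two. Under the signal condition, [18, Theorem 2] and its proof give $\mathsf{FDP}\le\alpha+o_p(1)$ and $\mathbb P(|\hat S|\ge cn)\to1$. This contradicts Theorem 3(i) at any level between $\alpha$ and $\pi_0$. ∎

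Aggregating $R$ random splits gives a summary of width $2R$. It therefore supports at most $O(R)$ such discoveries.

## 5. Discussion

*Summary of Contributions.* The symmetry that gives input sensitivity its null distribution also limits its content. For a signal with no linear component and $m/n$ below $\delta_*$, the capacity is set by the first-layer width or the sample size, whichever is smaller. Replacing signed gradients by squared gradients can help only if the first layer is wide.

*Limitations and Future Directions.* Some boundedness is needed in Assumption 1. For $y=z^2$, the input with the largest response has $n\cos^2(x_i,\beta)\approx2\log m$, so Theorem 1(i) fails. We do not treat unbounded channels or general multi-index models. We also do not match the constants in Theorem 2(i), and Algorithm 1 uses exhaustive search.

Finally, Definition 1 excludes Adam, $\ell_1$ penalties, and attributions that reuse the coordinates of the training inputs. Our results show that a narrow network needs some such departure from rotation equivariance to select features below the threshold.

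## Appendix A. Proofs

### A.1. Preliminaries

Unless stated otherwise, $\beta\sim\sigma$ and $m\le\delta n$. We use the standard bounds $\mathbb E\|X\|^4\le Kn^2$ and $\mathbb P(\|X\|>K\sqrt n)\le e^{-n}$.

*The score.* For $b\in\mathbb R^n$, set
$$\ell_i(b)=\ell(y_i,x_i^\top b),\quad Z=\int\prod_i\ell_i\,d\sigma,\quad p=\frac1Z\prod_i\ell_i,\quad a=\nabla\log p,\quad r=b^\top a.$$
The posterior is $p\,d\sigma$. Assumption 1 gives $\|a\|^2\le L^2m\|X\|^2$ and $\|\nabla^2\log p\|\le L\|X\|^2$.

By Bayes' rule, $(X,y,b)$ has the law of $(X,y,\beta)$. So $r$ is distributed as a sum of $m$ independent copies of $z\,\partial_z\log\ell(y,z)$. These are bounded by $L|z|$, and they are centered because $\int\ell\,d\nu=1$ for every $z$. Thus
$$\mathbb E\langle r^4\rangle\le Kn^2.\tag{4}$$
For a $C^1$ function $\phi$, integration by parts of $\phi p$ on the sphere gives
$$(n-1)\langle\phi\,b\rangle=\big\langle(I_n-bb^\top)(\nabla\phi+\phi\,a)\big\rangle.\tag{5}$$

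*The null law.* Under $Q$, let $x_i\sim N(0,I_n)$ and $y_i\sim\nu$ all be independent. The data have density $Z$ with respect to $Q$. The orthonormal Hermite polynomials satisfy
$$\mathbb E_x[H_j(x^\top b)H_k(x^\top b')]=\mathbf 1\{j=k\}\rho^k.\tag{6}$$
Under Assumption 2, the Hermite coefficients of $\ell(y,\cdot)$ of orders $0,1,2$ are $1$, $0$ and $(v-1)/\sqrt2$. Hence
$$\Gamma(\rho):=\mathbb E_Q[\ell_1(b)\ell_1(b')]=1+\sum_{k\ge2}\gamma_k\rho^k,\tag{7}$$
where $\gamma_k\ge0$, $\gamma_2=\kappa/2$ and $0<\sum_k\gamma_k\le L$.

For any Borel set $J\subset[-1,1]$, the Cauchy–Schwarz inequality gives
$$\mathbb E\langle\mathbf 1_J(\rho)\rangle=\mathbb E_Q[Z\langle\mathbf 1_J\rangle]\le\big(\mathbb E_Q[Z^2\langle\mathbf 1_J\rangle]\big)^{1/2}=\Big(\iint\mathbf 1_J(\rho)\,\Gamma(\rho)^m\,d\sigma\,d\sigma\Big)^{1/2}.\tag{8}$$
Under $\sigma\otimes\sigma$, the density of $\rho$ is proportional to $(1-\rho^2)^{(n-3)/2}$, and the even moments of $\sqrt n\rho$ are at most the Gaussian ones. Therefore
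$$\iint e^{\theta n\rho^2}d\sigma\,d\sigma\le(1-2\theta)^{-1/2},\qquad0\le\theta<1/2.\tag{9}$$
Since $\Gamma(\rho)\le e^{L\rho^2}$, (8) and (9) show that $\delta_*\ge1/(2L)$.

In Example 3.1, the identity $\operatorname{Cov}(\cos x^\top b,\cos x^\top b')=e^{-1}(\cosh\rho-1)$ gives
$$\Gamma(\rho)=1+\kappa(\cosh\rho-1)\le(1-\rho^2)^{-\kappa/2},\qquad\kappa=\frac{\vartheta^2}{e-\vartheta^2}.$$
Then (8) yields $\delta_*\ge1/\kappa$, and (3) gives equality.

*Removing observations.* Write $\langle\cdot\rangle_i$ for the posterior without observation $i$, and $\langle\cdot\rangle_{12}$ for the posterior without observations 1 and 2. Then $\langle\phi\rangle=\langle\phi\ell_i\rangle_i/\langle\ell_i\rangle_i$, and the denominator is at least $1/L$. Given the remaining data, the removed observations have density $\langle\ell_i\rangle_i\le L$ or $\langle\ell_1\ell_2\rangle_{12}\le L^2$ with respect to $Q$. In upper bounds for nonnegative quantities, we may therefore integrate them under $Q$ at the cost of a constant factor.

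### A.2. Proof of Proposition 1

*Step 1: Reduction to a marginal of the posterior.* Let $\Lambda(b,W,\Theta)=\mathbb E[p(b)\mid W,\Theta]$. This is the density of $(\beta,W,\Theta)$ with respect to $\sigma\otimes\bar P$, and it lies in $[L^{-2m},L^{2m}]$. Both laws are invariant under $(b,W)\mapsto(Ub,UW)$. After averaging over Haar measure, we may assume that $\Lambda$ is invariant too.

Let $V$ be the column space of $W$, and let $\mathcal G$ be the group of orthogonal maps fixing $V$ pointwise. Put $\bar p(b)=\int_{\mathcal G}p(Ub)\,dU$. Given the data and the summary, $\beta$ has law $p\,d\sigma$. The function $\Lambda(\cdot,W,\Theta)$ is a $\mathcal G$-invariant probability density, so Gibbs' inequality gives
$$\mathsf I(\beta;W,\Theta)=\mathbb E\int p\log\Lambda\,d\sigma=\mathbb E\int\bar p\log\Lambda\,d\sigma\le\mathbb E\int\bar p\log\bar p\,d\sigma.$$

*Step 2: Logarithmic Sobolev inequality.* Let $\Pi$ and $\Pi_b$ be the orthogonal projections onto $V$ and $V+\mathbb Rb$. The map $2\Pi_b-I_n$ lies in $\mathcal G$ and fixes $b$, so it fixes $\nabla\bar p(b)$. Hence
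$$\nabla\bar p(b)=\Pi_b\nabla\bar p(b)=\int_{\mathcal G}p(Ub)\,U^\top\Pi_{Ub}\,a(Ub)\,dU.$$
We apply the logarithmic Sobolev inequality on the sphere [2], bound the tangential gradient by the full gradient, and then use Cauchy–Schwarz in $U$:
$$\int\bar p\log\bar p\,d\sigma\le\frac1{2(n-2)}\int\frac{\|\nabla\bar p\|^2}{\bar p}\,d\sigma\le\frac{\langle\|\Pi_ba\|^2\rangle}{2(n-2)}.\tag{10}$$

*Step 3: The projected score.* If $\|\Pi b\|^2\le1/2$, then
$$\|\Pi_ba\|^2=\|\Pi a\|^2+\frac{(r-b^\top\Pi a)^2}{1-\|\Pi b\|^2}\le3\|\Pi a\|^2+4r^2.$$
Otherwise $\|\Pi_ba\|^2\le2\|a\|^2\|\Pi b\|^2$. Put $M=n+\|X\|^2$. We have $\|a\|^2\le KnM$ and $\langle\|\Pi b\|^2\rangle\le q\|\Sigma\|/n$, so the second case contributes at most $KqM\|\Sigma\|$.

For a unit vector $u$, apply (5) to $\phi=u^\top a$ and take the inner product with $u$. This gives
$$\langle(u^\top a)^2\rangle\le L\|X\|^2+\big\langle(n-1+r)(u^\top b)(u^\top a)\big\rangle.$$
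Here $(n-1+r)^2\le KnM$, and $\|\Sigma\|\ge1$ because $\operatorname{tr}\Sigma=n$. Young's inequality yields $\langle(u^\top a)^2\rangle\le KM\|\Sigma\|$. Summing over an orthonormal basis of $V$, we obtain
$$\langle\|\Pi_ba\|^2\rangle\le KqM\|\Sigma\|+4\langle r^2\rangle$$
simultaneously for all $V$ of dimension at most $q$. Insert this in (10) and take expectations, using (4) and $\mathbb EM^2\le Kn^2$. ∎

### A.3. Proof of Theorem 1

We need three lemmas. The first is a standard holdout bound.

**Lemma A.1.** *Fix $\beta$ and a finite set $\mathcal B$ of unit vectors. Let $\hat b$ maximize $\sum_{i\le k}\ell_i(b)$ over $\mathcal B$. For $\eta>0$, with probability at least $1-2|\mathcal B|e^{-2k\eta^2/L^2}$,*
$$\Gamma(\hat b^\top\beta)\ge\max_{b\in\mathcal B}\Gamma(b^\top\beta)-2\eta.$$

*Proof.* The variables $\ell_i(b)\in[0,L]$ have mean $\Gamma(b^\top\beta)$. Apply Hoeffding's inequality and a union bound. ∎

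**Lemma A.2.** *If $\delta<\delta_*$, then for every $k\ge1$ we have $\mathbb E\langle|\rho|^k\rangle\le K_kn^{-k/2}$, uniformly in $m\le\delta n$.*

*Proof. Step 1: Large overlaps.* Fix $\epsilon\in(0,1)$, and choose $\delta'>\delta$ in the set defining $\delta_*$. Define $\eta>0$ by $\Gamma(\epsilon)=1+3\eta$, and choose $\theta>0$ with $4\theta<2(\delta'-\delta)\eta^2/L^2$.

Let $Y$ be the posterior mass of $\{b:|b^\top\beta|\ge\epsilon\}$. Its conditional law given $\beta$ does not depend on $\beta$. Changing one observation changes $\log Y$ by at most $4\log L$. McDiarmid's inequality gives
$$\mathbb P(|\log Y-\mathbb E\log Y|>\theta n)\le2e^{-cn}.\tag{11}$$

Suppose that $\mathbb E\log Y>-2\theta n$ along a sequence with $n\to\infty$ and $m\le\delta n$. Then $Y\ge e^{-3\theta n}$ with probability tending to one. Let $\mathcal B$ consist of $\lceil e^{4\theta n}\rceil$ independent posterior samples and their negatives. With probability tending to one, it contains some $b$ with $b^\top\beta\ge\epsilon$.

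Apply Lemma A.1 to $\mathcal B$ with $\lfloor\delta'n\rfloor-m$ new observations. By the choice of $\theta$, we get $\Gamma(\hat b^\top\beta)\ge1+\eta$ with probability tending to one. By (7), this implies $(\hat b^\top\beta)^2\ge\eta/L$. Since $\hat b$ uses $\lfloor\delta'n\rfloor$ observations, this contradicts (2) and the choice of $\delta'$.

So $\mathbb E\log Y\le-2\theta n$ for all large $n$ and all $m\le\delta n$. By (11),
$$\mathbb E\langle\mathbf 1\{|\rho|\ge\epsilon\}\rangle=\mathbb EY\le Ke^{-cn}.$$

*Step 2: Small overlaps.* By (3), we can choose $\epsilon,c_0>0$ with $\delta(\kappa/2+L\epsilon)\le1/2-2c_0$. For $|\rho|\le\epsilon$, (7) then gives $\Gamma(\rho)^m\le e^{(1/2-2c_0)n\rho^2}$. By (8) and (9),
$$\mathbb E\big\langle\mathbf 1\{t/\sqrt n\le|\rho|\le\epsilon\}\big\rangle\le Ke^{-c_0t^2/2}\qquad(t>0).$$
Integrating this tail and using Step 1 proves the lemma. ∎

**Lemma A.3.** *Let $\delta>0$ with $\delta\kappa<1$. For every $\epsilon>0$, uniformly in $m\le\delta n$,*
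$$\mathbb P\big(\lambda_{\min}(A)<\lambda_*(\delta)-\epsilon\big)\le Ke^{-cn}.$$
*If $m=\lfloor\delta n\rfloor$, then $\lambda_{\min}(A)\to\lambda_*(\delta)$ in probability.*

*Proof.* For $t<1/v_{\max}\le1$, put
$$D(t)=\mathbb E\frac{(v-1)^2}{1-tv},\qquad\tilde h=\frac{(1-t)h}{h+1-t}=\frac{(1-t)(1-v)}{1-tv}.$$
Using $\mathbb Ev=1$, we find $\mathbb E\tilde h=-tD(t)$ and $\mathbb E[\tilde hv]=-D(t)$.

*Step 1: Lower bound.* Fix $t\in(0,1/v_{\max})$ with $\delta D(t)<1$, and condition on $\beta$. Write a unit vector as $u=\tau\beta+w$ with $w\perp\beta$, and put $z_i=x_i^\top\beta$. Then $(Xu)_i=\tau z_i+(Gw)_i$, where the restriction $G$ of $X$ to $\beta^\perp$ is a standard Gaussian matrix independent of $(z_i,y_i)_{i\le m}$.

Let $\mathcal K$ be the compact set of $(\tau,w,\zeta)$ with $\tau^2+\|w\|^2=1$, $\|\zeta\|\le K\sqrt n$ and
$$1+\frac1n\sum_ih(y_i)(\tau z_i+\zeta_i)^2\le t(1-\delta D(t))-\epsilon.\tag{12}$$
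It suffices to show that, with exponentially high probability, no point of $\mathcal K$ satisfies $Gw=\zeta$.

We apply Gordon's min–max inequality [11] conditionally on $(z_i,y_i)_{i\le m}$ to $\min_{\mathcal K}\max_{\|u'\|=1}u'^\top(Gw-\zeta)$. It requires no convexity; see [13] for the form with auxiliary variables. It gives
$$\mathbb P(Gw=\zeta\text{ somewhere on }\mathcal K)\le2\,\mathbb P\big(\big\|\zeta-\|w\|\omega\big\|\le\|w\|\|\omega'\|\text{ somewhere on }\mathcal K\big),$$
where $\omega\in\mathbb R^m$ and $\omega'\in\mathbb R^{n-1}$ are independent standard Gaussian vectors.

Since $h+1-t>0$, completing the square gives $hx^2+(1-t)(x-x_0)^2\ge\tilde hx_0^2$ for all real $x,x_0$. At a point where $\|\zeta-\|w\|\omega\|\le\|w\|\|\omega'\|$, the left side of (12) is therefore at least
$$1-(1-t)\|w\|^2\frac{\|\omega'\|^2}n+\frac1n\sum_i\tilde h(y_i)\big(\tau z_i+\|w\|\omega_i\big)^2.$$
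This is a quadratic polynomial in $(\tau,\|w\|)$, and $\tilde h$ is bounded. By Bernstein's inequality for its coefficients, it is uniformly within $\epsilon/2$ of its mean, except with probability $Ke^{-cn}$. That mean is at least
$$\big(1-\tfrac mnD(t)\big)\big(\tau^2+t\|w\|^2\big)\ge t(1-\delta D(t)),$$
which is incompatible with (12). Choosing $t$ nearly optimal proves the first claim.

*Step 2: Upper bound.* By [19], the spectral distribution of $I_{n-1}+G^\top\operatorname{diag}(h(y_i))G/n$ converges to a deterministic law. Let $\lambda_-$ be its left edge. This matrix is a compression of $A$, so $\lambda_{\min}(A)\le\lambda_-+o_p(1)$.

For $\lambda<\lambda_-$, let $\mathsf m>0$ be the Stieltjes transform of the limit at $\lambda$. By [20, Theorem 4.1], $-1/\mathsf m$ lies outside the support of the law of $h$, and
$$\lambda=1-\frac1{\mathsf m}+\delta\,\mathbb E\frac h{1+h\mathsf m}.$$
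Thus $t=1-1/\mathsf m$ avoids the support of the law of $1/v$. It is continuous in $\lambda$ and tends to $-\infty$ with $\lambda$, so $t<1/v_{\max}$. The equation now reads $\lambda=t(1-\delta D(t))$. If $t\le0$, then $D(t)\le\kappa$ and $\lambda\le0$. Otherwise $\lambda\le\lambda_*(\delta)$. Hence $\lambda_-\le\lambda_*(\delta)$. ∎

**Proof of Theorem 1(i).** *Step 1: An exact identity.* Define
$$\psi(y,z)=\partial_z\log\ell(y,z)+h(y)z,\qquad\psi_i(b)=\psi(y_i,x_i^\top b).$$
Then $a=\sum_i\psi_ix_i-n(A-I_n)b$. Apply (5) to each entry $\phi$ of $b^{\otimes k}$, using $b^\top\nabla\phi=k\phi$. With $A$ acting on the first index, we get
$$nA\langle b^{\otimes(k+1)}\rangle=\langle\nabla b^{\otimes k}\rangle+R_k,\tag{13}$$
where
$$R_k=\sum_ix_i\otimes\langle\psi_ib^{\otimes k}\rangle-\big\langle(r+k-1)b^{\otimes(k+1)}\big\rangle.$$
The case $k=1$ reads $A\Sigma=I_n+R_1$.

*Step 2: The remainder.* The choice of $h$ removes two Hermite coefficients of $\ell\psi=\partial_z\ell+hz\ell$. For fixed $y$ and standard Gaussian $z$, integration by parts gives
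$$\mathbb E_z[\ell\psi]=(1+h)\,\mathbb E_z[z\ell]=0,\qquad\mathbb E_z[z\,\ell\psi]=(v-1)+hv=0.$$
So $\ell\psi=\sum_{j\ge2}e_j(y)H_j(z)$ with $\sum_je_j(y)^2\le K$.

Note that $\langle\rho^k\rangle=\|\langle b^{\otimes k}\rangle\|_F^2\ge0$, and put $\mu_k=\max_{m\le\delta n}\mathbb E\langle\rho^k\rangle$. Let $k\in\{0,1,2\}$. Removing observation $i$ and using (6) and Lemma A.2, we obtain
$$\mathbb E\|\langle\psi_ib^{\otimes k}\rangle\|_F^2\le K\sum_{j\ge2}\mathbb E[e_j^2]\;\mathbb E\langle\rho^{j+k}\rangle_i\le K\big(\mu_{k+2}+n^{-(k+3)/2}\big).\tag{14}$$
The second term of $R_k$ has squared norm
$$\big\langle(r(b)+k-1)(r(b')+k-1)\rho^{k+1}\big\rangle.$$
Its expectation is at most $Kn^{(1-k)/2}$, by Hölder's inequality, (4) and Lemma A.2.

Let $\mathcal E=\{\lambda_{\min}(A)\ge\lambda_*(\delta)/2,\ \|X\|\le K\sqrt n\}$. By (3) and Lemma A.3, $\mathbb P(\mathcal E^c)\le Ke^{-cn}$. The first term of $R_k$ has squared norm at most $\|X\|^2\sum_i\|\langle\psi_ib^{\otimes k}\rangle\|_F^2$. Therefore
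$$\mathbb E\big[\|R_k\|_F^2\mathbf 1_{\mathcal E}\big]\le K\big(n^2\mu_{k+2}+n^{(1-k)/2}\big).\tag{15}$$

*Step 3: Three applications.* We invert $A$ in (13) on $\mathcal E$. The complement contributes an exponentially small amount, because $|\rho|\le1$ and $\|\Sigma\|\le n$. Lemma A.2 gives $\mu_2\le K/n$ and $\mu_4\le K/n^2$.

- For $k=0$, the gradient term vanishes. We get $n^2\mu_1\le K(n^2\mu_2+\sqrt n)$, so $\mu_1\le K/n$.
- For $k=2$, we have $\|\langle\nabla b^{\otimes2}\rangle\|_F^2\le4n\langle\rho\rangle$. We get $n^2\mu_3\le K(n\mu_1+n^2\mu_4+1)\le K$.
- For $k=1$, (15) now gives $\mathbb E[\|R_1\|_F^2\mathbf 1_{\mathcal E}]\le K$.

On $\mathcal E$ we have $\|\Sigma\|\le K(1+\|R_1\|_F)$, which proves (i). ∎

**Proof of Theorem 1(ii).** We show that $\|R_1\|\to0$ in probability.

*Step 1: The leading term.* Hölder's inequality, (4) and part (i) give
$$\|\langle r\,bb^\top\rangle\|\le\langle r^4\rangle^{1/4}(\|\Sigma\|/n)^{3/4}=O_p(n^{-1/4}).$$
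For an even channel, $\ell\psi$ is odd in $z$, so only $e_3,e_5,\dots$ can be nonzero. Write
$$\langle\psi_ib\rangle=\frac{e_3(y_i)}{\langle\ell_i\rangle_i}N_i+N_i',\qquad N_i=\langle H_3(x_i^\top b)\,b\rangle_i.$$
The coefficient of $N_i$ is bounded. As in (14), $\mathbb E\|N_i'\|^2\le K\mu_6\le Kn^{-3}$. If $N$ is the matrix with rows $N_i$, it follows that
$$\|R_1\|\le K\|X\|\,\|N\|+o_p(1).\tag{16}$$

The quantity $\|N_i\|^2$ is a polynomial of degree six in $x_i$, with $Q$-mean $\langle\rho^4\rangle_i$. Moments of Gaussian polynomials of fixed degree are equivalent, with dimension-free constants. Together with Lemma A.2, this gives
$$\mathbb E\|N_i\|^6\le Kn^{-6}.\tag{17}$$

*Step 2: The rows are nearly orthogonal.* We have $N_1=(\tilde N_1+\Delta_1)/\langle\ell_2\rangle_{12}$, where
$$\tilde N_1=\langle H_3(x_1^\top b)\,b\rangle_{12},\qquad\Delta_1=\langle H_3(x_1^\top b)(\ell_2-1)\,b\rangle_{12},$$
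and symmetrically for $N_2$. Let $\mathbb E'$ integrate observations 1 and 2 under $Q$. By (6) and (7),
$$\mathbb E'\|\Delta_1\|^2=\langle\rho^4(\Gamma(\rho)-1)\rangle_{12}\le L\langle\rho^6\rangle_{12}.$$

Under $\mathbb E'$, the vectors $\tilde N_1,\tilde N_2$ are independent, with common second-moment matrix $C=\langle\rho^3\,bb'^\top\rangle_{12}$. Its trace is $\langle\rho^4\rangle_{12}$. For a unit vector $u$, Cauchy–Schwarz gives $u^\top Cu\le\langle\rho^6\rangle_{12}^{1/2}\langle(u^\top b)^2\rangle_{12}$. Hence
$$\mathbb E'(\tilde N_1^\top\tilde N_2)^2=\operatorname{tr}C^2\le\langle\rho^4\rangle_{12}\,\langle\rho^6\rangle_{12}^{1/2}\,\|\langle bb^\top\rangle_{12}\|.$$
By Lemma A.2 and part (i) for $m-2$ observations, the right side has expectation at most $Kn^{-9/2}$. The terms of $N_1^\top N_2$ involving $\Delta_1$ or $\Delta_2$ have expected absolute value at most $Kn^{-5/2}$. Thus $\mathbb E|N_1^\top N_2|\le Kn^{-9/4}$. Using (17),
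$$\mathbb E(N_1^\top N_2)^2\le\big(\mathbb E|N_1^\top N_2|\cdot\mathbb E|N_1^\top N_2|^3\big)^{1/2}\le Kn^{-4-1/8}.$$

*Step 3: Conclusion.* By exchangeability and (17),
$$\mathbb E\|N\|^4\le\sum_{i,j}\mathbb E(N_i^\top N_j)^2\le K\big(n^{-3}+n^{-2-1/8}\big).$$
So $\|N\|=o_p(n^{-1/2})$, and (16) gives $\|A\Sigma-I_n\|\to0$ in probability. Lemma A.3 then gives $\|\Sigma-A^{-1}\|\to0$ in probability.

Let $\hat b$ be a bottom eigenvector of $A$. Both $\|\Sigma\|$ and $\hat b^\top\Sigma\hat b$ converge in probability to $1/\lambda_*(\delta)$, and they are uniformly integrable by part (i). The claim follows from (2) and $n\,\mathbb E(\hat b^\top\beta)^2=\mathbb E[\hat b^\top\Sigma\hat b]$. ∎

### A.4. Proof of Theorem 2

(i) Proposition 1 and Theorem 1(i) give $\mathsf{Cap}\le Kq$ for every $n\ge3$. Let $\iota=\mathbb E\log\ell(y,z)>0$, and let $Z_k$ be the normalizer for the first $k$ observations. Their mutual information with $\beta$ is $k\iota-\mathbb E\log Z_k$. Since $\mathbb E\log Z_m$ is a relative entropy, data processing gives $\mathsf{Cap}\le m\iota$.

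For the lower bound, put $k=\min(m,q)$. Store $x_1,\dots,x_k$ in $W$ and their responses in $\Theta$. By (7) and Lemma A.2,
$$\mathbb E\log\frac{Z_j}{Z_{j-1}}\le\mathbb E\frac{Z_j}{Z_{j-1}}-1=\mathbb E\langle\Gamma(\rho)-1\rangle\le\frac Kn,$$
where the posterior uses $j-1$ observations. This summary therefore holds at least $k(\iota-K/n)$ nats.

(ii) A posterior sample $b$ is a summary of width one, and its marginal law is $\sigma$. The Donsker–Varadhan inequality and (9) give
$$\mathsf I(\beta;b)\ge\frac n4\,\mathbb E\langle\rho^2\rangle-\frac12\log2.$$
For $\delta>\delta_*$, we have $\limsup\mathbb E\langle\rho^2\rangle>0$ by definition. ∎

### A.5. Proof of Theorem 3

(i) Include any randomness of the rule in $\Theta$. Put $\pi_1=s/n$ and
$$\theta=\log\frac{(1-\alpha)(1-\pi_1)}{\alpha\pi_1}>0,\qquad\Psi=\theta|\hat S\cap S|-|\hat S|\log(1-\pi_1+\pi_1e^\theta).$$
Suppose first that the summary is drawn from $\bar P$, independently of $\beta$. Then $|\hat S\cap S|$ is hypergeometric given $\hat S$. Its moment generating function is at most the binomial one, by Hoeffding's comparison. So $\mathbb Ee^\Psi\le1$, and $\mathbb Ee^{\Psi_+}\le2$ for $\Psi_+=\max(\Psi,0)$.

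Under the true law, the Donsker–Varadhan inequality and (1) now give
$$\mathbb E\Psi_+\le\mathsf{Cap}(m,n,q)+\log2\le Kq.$$
On $\{\mathsf{FDP}\le\alpha\}$, we have $|\hat S\cap S|\ge(1-\alpha)|\hat S|$, and so $\Psi\ge|\hat S|\,d(1-\alpha\|\pi_1)$. This proves the first bound. For the second, bound $|\hat S\cap S|$ by $|\hat S|$ on this event and by $s$ off it.

(ii) The search set contains $\beta$ and has $2^s\binom ns\le e^{2s\log(en/s)}$ elements. Apply Lemma A.1 with $k=q$ and $\eta=\alpha(\Gamma(1)-1)/2$. For $K$ large enough, the failure probability is at most $2e^{-s\log(en/s)}\le1/n$. Outside the failure event, (7) gives
$$(1-\alpha)(\Gamma(1)-1)\le\Gamma(\hat b^\top\beta)-1\le(\hat b^\top\beta)^2(\Gamma(1)-1).$$
Hence $|\hat S\cap S|/s\ge|\hat b^\top\beta|\ge1-\alpha$. Since $|\hat S|=s$, we also have $\mathsf{FDP}\le\alpha$. ∎
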